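# A short proof of the convergence rates for marginal functional principal component analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the convergence theorem of Chen, Delicado and Müller for marginal functional principal component analysis, under their moment, Lipschitz, eigengap and design conditions and their hypothesis on the mean estimator. With the mean known, the pooled and interpolated covariance estimator is the conditional expectation of a sum that contains one randomly drawn product per subject. A single variance bound for independent scalars then covers the regular design, the random design and the interpolation. The score estimates are the integrals that appear in the original theorem; an example shows that grid values alone do not suffice for them without a further condition. We also give brief proofs of the four accompanying representation theorems. In two of these a strict inequality must be replaced by a weak one.

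*Keywords*: Functional data analysis; Jensen's inequality; Marginal kernel; Rates of convergence; Within-cluster resampling

## 1. Introduction

When a curve is recorded repeatedly for each of $n$ independent subjects, the data can be viewed as copies of a random surface $X(s,t)$, where $s\in\mathcal S\subset\mathbb R^{d_1}$ is the argument of the curve and $t\in\mathcal T\subset\mathbb R^{d_2}$ is time. Write $\mu$ for the mean, $X^{\rm c}=X-\mu$ for the centred process and $C$ for the covariance function. Chen *et al.* (2017) based a functional principal component analysis (FPCA) of such data on the marginal kernel

$$G_{\mathcal S}(s,u)=\int_{\mathcal T}C\{(s,t),(u,t)\}\,{\rm d}t. \tag{1}$$

Their theorem 3, which we take as the main result, gives the rate $\{\log(n)/n\}^{1/2}$ for estimates of this kernel, its leading eigenvalues and eigenfunctions, and the score functions. It assumes fourth moments, an integrable supremum, Lipschitz covariances, eigengaps, a dense grid in $s$, a regular or uniform random design in $t$, and a mean estimator with the same rate. Their other four theorems concern the population expansions.

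Marginal kernels have been studied by several researchers. Park and Staicu (2015) proved consistency for centred curves that are fully observed at random times. Aston *et al.* (2017) and Lynch and Chen (2018) used these kernels to test forms of separability, and Zapata *et al.* (2022) treated an analogue for multivariate functional data. For ordinary FPCA from discrete observations, see Holzmann and Wilk (2026).

A direct analysis of the pooled covariance estimator has to deal with dependent curves within a subject, two sampling designs and interpolation in $s$. We treat these together by regarding both pooling and interpolation as expectations over a random choice of observation points. Once the choice is made, each subject contributes one number, and these numbers are independent. No covariance between products within a subject is computed, interpolation needs no separate step, and the two designs differ in one sentence. Beyond elementary integration and probability, the proof uses only the spectral theorem and the max–min formula for eigenvalues.

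The ingredients have clear precedents. Drawing one observation per subject is the within-cluster resampling of Hoffman *et al.* (2001) and Follmann *et al.* (2003). Applying Jensen's inequality to an average of independent sums goes back at least to Hoeffding (1963). The passage from the kernel to its eigenfunctions is the classical argument of Davis and Kahan (1970) and Bosq (2000), lemma 4.3, which we include in full. The proofs of the approximation results use ideas of Fan (1949) and De Lathauwer *et al.* (2000).

The on-line supplement that contains the original proofs was not available to us. The simplification that we describe is therefore relative to the direct analysis, and we have not made a line-by-line comparison. The order of the argument (kernel, eigencomponents, scores) is the customary one.

Sections 2 and 3 fix the notation, and Section 4 states the theorems with their original numbering. Section 5 gives two examples that settle how the original statements must be read, and Section 6 concludes. The proofs are in Appendix A; that of the main theorem, in Appendix A.3, uses none of the other theorems.

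## 2. Marginal functional principal component analysis

### 2.1. Modelling

Throughout, $X$ is jointly measurable and $E\|X\|^2<\infty$. Norms and inner products are those of the relevant $L^2$-space, and a kernel and its integral operator share a symbol. For $g,h\in L^2(\mathcal S)$ and any orthonormal basis $\{f_k\}$ of $L^2(\mathcal T)$, Fubini's theorem and Parseval's identity give

$$\langle G_{\mathcal S}g,h\rangle=E\int_{\mathcal T}\langle X^{\rm c}(\cdot,t),g\rangle\langle X^{\rm c}(\cdot,t),h\rangle\,{\rm d}t=\sum_kE\{\langle X^{\rm c},f_kg\rangle\langle X^{\rm c},f_kh\rangle\}. \tag{2}$$

Thus $G_{\mathcal S}$ is symmetric and non-negative with trace $E\|X^{\rm c}\|^2$, and in particular it is compact. It has eigenvalues $\tau_1\ge\tau_2\ge\dots\ge0$ and orthonormal eigenfunctions $\psi_j$. Here and below, eigenfunctions are completed to a basis where necessary. The added functions carry no variance and are counted in the tail of every sum.

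The score functions $\xi_j(t)=\langle X^{\rm c}(\cdot,t),\psi_j\rangle$ satisfy $E\|\xi_j\|^2=\tau_j$, by equation (2). Let $\phi_{jk}$, $k\ge1$, be the ordered eigenfunctions of the covariance operator of $\xi_j$. The products $\phi_{jk}\psi_j$ form an orthonormal basis of $L^2(\mathcal S\times\mathcal T)$, and *marginal FPCA* is the expansion

$$X^{\rm c}(s,t)=\sum_{j,k}\chi_{jk}\,\phi_{jk}(t)\,\psi_j(s). \tag{3}$$

### 2.2. Estimating procedures

For estimation, let the domains be compact and rescaled to have measure 1, which affects only constants. Independent copies $X_1,\dots,X_n$ of $X$, with score functions $\xi_{i,j}$, are observed at times $t_{im}$, $m=1,\dots,M_i$. Given a mean estimator $\hat\mu$, put $\hat X_i^{\rm c}=X_i-\hat\mu$ and $w_i=M_i/\sum_kM_k$. Pooling the products on a grid $s_1,\dots,s_L$ and interpolating yields

$$\hat G_{\mathcal S}(s,u)=\sum_{l,l'}c_{ll'}(s,u)\sum_{i=1}^n\frac{w_i}{M_i}\sum_{m=1}^{M_i}\hat X_i^{\rm c}(s_l,t_{im})\,\hat X_i^{\rm c}(s_{l'},t_{im}). \tag{4}$$

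The interpolation weights are non-random and non-negative, sum to 1 and satisfy $c_{ll'}(s,u)=c_{l'l}(u,s)$. They vanish unless $|s_l-s|+|s_{l'}-u|\le\Delta_n$. For nearest neighbour, linear or bilinear interpolation, $\Delta_n$ is of the order of the grid spacing. Negative weights are covered by remark 1 in Appendix A.3.

Let $\hat\tau_j$ be the $j$th largest positive eigenvalue of $\hat G_{\mathcal S}$, with unit eigenfunction $\hat\psi_j$ signed so that $\langle\hat\psi_j,\psi_j\rangle\ge0$. If there is no such eigenvalue, set $\hat\tau_j=0$ and let $\hat\psi_j$ be any unit function. As in Chen *et al.* (2017), the score estimates at the observation times are

$$\hat\xi_{i,j}(t_{im})=\int_{\mathcal S}\hat X_i^{\rm c}(s,t_{im})\,\hat\psi_j(s)\,{\rm d}s. \tag{5}$$

Numerical approximation of this integral is considered in Section 5.2 and in remark 2.

## 3. Product functional principal component analysis

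Exchanging the roles of $s$ and $t$ in equation (1) defines a kernel $G_{\mathcal T}$, with ordered eigenvalues $\vartheta_k$ and eigenfunctions $\phi_k$. *Product FPCA* is the expansion

$$X^{\rm c}(s,t)=\sum_{j,k}\chi_{jk}\,\phi_k(t)\,\psi_j(s). \tag{6}$$

In each expansion, $\chi_{jk}$ denotes the coefficient of $X^{\rm c}$ in the basis under discussion. Orthonormal bases $\{g_j\}$ and $\{f_k\}$ satisfy the *common principal component assumption* if the coefficients $\chi_{jk}=\langle X^{\rm c},f_kg_j\rangle$ obey

$${\rm cov}(\chi_{jk},\chi_{jl})=0\quad(k\ne l),\qquad {\rm cov}(\chi_{jk},\chi_{hk})=0\quad(j\ne h). \tag{7}$$

## 4. Theoretical properties

The *loss* of an approximation $A$ to $X^{\rm c}$ is $E\|X^{\rm c}-A\|^2$. For $P,K\ge1$, put $R_{\mathcal S}=\sum_{j>P}\tau_j$ and $R_{\mathcal T}=\sum_{k>K}\vartheta_k$.

**Theorem 1.** Every approximation $\sum_{j\le P}\alpha_j(t)g_j(s)$, with non-random $g_j\in L^2(\mathcal S)$ and random $\alpha_j\in L^2(\mathcal T)$, has loss at least $R_{\mathcal S}$. Equality holds for $g_j=\psi_j$ and $\alpha_j=\xi_j$.

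**Theorem 2.** Let $Q$ be the loss of expansion (3) truncated to $j\le P$, $k\le K_j$. Let $Q^*$ be the infimum of the loss over expansions of the same size with non-random functions $f_{jk},g_j$ in place of $\phi_{jk},\psi_j$. Let $a_j$ be the fraction of the variance of $\xi_j$ that remains after $K_j$ components (0 if $\tau_j=0$), and put $a=\max_{j\le P}a_j$. Then

$$Q\le Q^*+\sum_{j\le P}a_j\tau_j\le Q^*+aE\|X^{\rm c}\|^2. \tag{8}$$

The last inequality is strict if $a>0$ and $\tau_{P+1}>0$.

For the main theorem we keep the original numbering of the assumptions. The letter $B$ stands for finite constants that do not depend on $n$ or on the arguments. The original assumption 1, that $\mu$ and $\psi_1,\dots,\psi_P$ are bounded, is not used.

*Assumption 2.* $E\sup_{s,t}|X(s,t)|\le B$ and $\sup_{s,t}E|X(s,t)|^4\le B$.

*Assumption 3.* $|C\{(s,t),(u,t)\}-C\{(s,v),(u,v)\}|\le B|t-v|$.

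*Assumption 4.* $|G_{\mathcal S}(s,u)-G_{\mathcal S}(s',u')|\le B(|s-s'|+|u-u'|)$.

*Assumption 5.* $\delta_j=\min_{l\le j}(\tau_l-\tau_{l+1})>0$ for $j\le P$.

*Assumption 6.* One of the following holds.

(a) All subjects share fixed times $t_1,\dots,t_M$, and $\mathcal T$ splits into $M$ cells of equal measure such that every point of the $m$th cell is within $Bn^{-1/2}$ of $t_m$.

(b) The $t_{im}$ are independent, uniform on $\mathcal T$ and independent of the processes, and the $M_i$ are fixed numbers with $\max_iM_i\le B\min_iM_i$.

**Theorem 3.** Suppose that assumptions 2–6 hold, that $\Delta_n=O(n^{-1/2})$, and that $\sup_{s,t}|\hat\mu-\mu|=O_p(\rho_n)$, where $n^{-1/2}\le\rho_n\le1$. Then, for $1\le j\le P$, the estimators of Section 2.2 satisfy

$$\|\hat G_{\mathcal S}-G_{\mathcal S}\|=O_p(\rho_n), \tag{9}$$

$$|\hat\tau_j-\tau_j|=O_p(\rho_n), \tag{10}$$

$$\|\hat\psi_j-\psi_j\|=O_p(\rho_n), \tag{11}$$

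$$\frac1n\sum_{i=1}^n\max_{m\le M_i}|\hat\xi_{i,j}(t_{im})-\xi_{i,j}(t_{im})|=O_p(\rho_n). \tag{12}$$

The original theorem follows on taking $\rho_n=\{\log(n)/n\}^{1/2}$, $n\ge3$. Its grid conditions, which are phrased for intervals, are stronger than ours. Spacing $O(n^{-1})$ in $s$ gives $\Delta_n=O(n^{-1})$, and an equidistant grid across $\mathcal T$ with $n/M=O(1)$ satisfies assumption 6, part (a), with $n^{-1}$ in place of $n^{-1/2}$.

**Theorem 4.** If orthonormal bases $\{g_j\}$ and $\{f_k\}$ satisfy condition (7), they are eigenbases of $G_{\mathcal S}$ and $G_{\mathcal T}$. After reordering, their eigenvalues are $\tau_j=\sum_k{\rm var}(\chi_{jk})$ and $\vartheta_k=\sum_j{\rm var}(\chi_{jk})$. Thus $g_j=\psi_j$ and $f_k=\phi_k$, up to the choice of orthonormal basis in each eigenspace, and

$$G_{\mathcal S}(s,u)=\sum_j\tau_jg_j(s)g_j(u),\qquad G_{\mathcal T}(t,v)=\sum_k\vartheta_kf_k(t)f_k(v). \tag{13}$$

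These expansions hold in $L^2$. They hold at every point if $C$ is continuous and the domains are closures of bounded open sets.

**Theorem 5.** Let $Q$ be the loss of expansion (6) truncated to $j\le P$, $k\le K$. Let $Q^*$ be the infimum of the loss over expansions of the same size with non-random functions $f_k,g_j$. Let $a$ be the smaller of the two fractions of variance left unexplained by the truncated marginal kernels. Then

$$Q\le Q^*+\min(R_{\mathcal S},R_{\mathcal T})=Q^*+aE\|X^{\rm c}\|^2. \tag{14}$$

The inequality is strict if $E(\chi_{jk}^2)>0$ for some $j>P$ and $k>K$.

## 5. Examples

### 5.1. Equality in the approximation bounds

Chen *et al.* (2017) stated theorems 2 and 5 with a strict inequality, which cannot hold in general. If $X^{\rm c}$ is a random multiple of one product $f(t)g(s)$, then $Q=Q^*=a=0$ in both theorems.

Equality can also occur with $a>0$. Take orthonormal $g_j$ and $f_k$, and let $X^{\rm c}$ have uncorrelated coefficients with variances 4, 3 and 2 on $f_2g_1$, $f_1g_2$ and $f_1g_3$. Then $\psi_1=g_1$ and $\phi_1=f_1$. For $P=K=1$ in theorem 5, we obtain $Q=9$, $Q^*=R_{\mathcal S}=5$ and $R_{\mathcal T}=4$.

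### 5.2. Scores computed from grid values

Result (12) must refer to the integrals (5). Under the original assumptions it can fail for every estimator that uses only grid values.

Let $\mathcal S=\mathcal T=[0,1]$, $h_k(s)=\sin^2(2^k\pi s)$ and $b_k(x)=\max\{0,1-2^k{\rm dist}(x,\mathbb Z)\}$. Define

$$X(s,t)=\zeta'+\zeta\,h_N(s)\,b_N(t-\theta),$$

where $\zeta$ and $\zeta'$ are symmetric random signs, $\theta$ is uniform on $[0,1]$, $\Pr(N=k)=p_k=1/\{k(k+1)\}$ for $k\ge1$, and all four are independent. The process is centred, continuous and bounded, and

$$C\{(s,t),(u,t)\}=1+\tfrac23\sum_kp_k2^{-k}h_k(s)h_k(u).$$

This kernel is free of $t$, and it is Lipschitz because $|h_k'|\le2^k\pi$. Its second term is non-negative definite with trace at most $\frac13$. Hence $\tau_1\ge1$, $\tau_2\le\frac13$ and $\langle1,\psi_1\rangle^2\ge\frac23$. Also $\psi_1=G_{\mathcal S}\psi_1/\tau_1$ is bounded, so the original assumptions 1–5 hold with $P=1$. By the Riemann–Lebesgue lemma, $|\langle h_k,\psi_1\rangle|\to|\langle1,\psi_1\rangle|/2>\frac13$.

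Take $n=2^k$ with $k$ large, $\hat\mu=0$, and the grid $\{0,1/n,\dots,1\}$ in both arguments. Since $h_k$ vanishes on the grid, the recorded values do not involve the signs $\zeta_i$ of subjects with $N_i=k$. For such a subject, however, the coefficient of $\zeta_i$ in $\xi_{i,1}$ has modulus at least $\frac16$ at the grid time nearest to $\theta_i$.

Condition on everything except these signs. Any estimator based on the grid is then fixed, and it errs by at least $\frac16$ for each such subject with probability at least $\frac12$, independently over subjects. As $np_k\to\infty$, the left-hand side of equation (12) exceeds $p_k/18$ with probability tending to 1. This lower bound is of order $\{\log(n)\}^{-2}$.

## 6. Discussion

The proof of theorem 3 asks little of the time design. The weights must satisfy $w_i\le B/n$, and a time drawn at random from a subject's record must be within $O(n^{-1/2})$ of a uniform time, independently of the process and of the other subjects. The joint distribution of the times within a subject never enters. This is why the dense regular design and the possibly sparse random design have the same proof.

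As in the original theorem, the rate of the mean estimator is a hypothesis and $P$ is fixed. Measurement errors and designs that are sparse in $s$ are not covered.

## Appendix A: Proofs

### A.1. Proof of theorem 1

Let $\Pi$ be the orthogonal projection on the span of $g_1,\dots,g_P$. The best approximation to $X^{\rm c}(\cdot,t)$ in this span is $\Pi X^{\rm c}(\cdot,t)$. By equation (2), its loss is

$${\rm tr}(G_{\mathcal S})-{\rm tr}(\Pi G_{\mathcal S})=\sum_j\tau_j-\sum_j\tau_jq_j,\qquad q_j=\|\Pi\psi_j\|^2.$$

Since $0\le q_j\le1$ and $\sum_jq_j\le P$,

$$\sum_j\tau_jq_j\le P\tau_P+\sum_j(\tau_j-\tau_P)q_j\le\sum_{j\le P}\tau_j,$$

with equality when $g_j=\psi_j$. ∎

### A.2. Proof of theorem 2

The loss $Q$ is the sum of the omitted entries of the array $E(\chi_{jk}^2)$, whose $j$th row sums to $\tau_j$. Hence $Q=R_{\mathcal S}+\sum_{j\le P}a_j\tau_j$. Theorem 1 gives $R_{\mathcal S}\le Q^*$, and $\sum_{j\le P}a_j\tau_j\le a(E\|X^{\rm c}\|^2-R_{\mathcal S})$. ∎

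### A.3. Proof of theorem 3

Drop the subscript $\mathcal S$. Put $r=\sup|\hat\mu-\mu|$, $F_i=\sup|X_i^{\rm c}|$ and $\bar F=n^{-1}\sum_iF_i$. Assumption 2 gives $\bar F=O_p(1)$ and $\sup E|X^{\rm c}|^4\le B$. Assumption 6 gives $w_i\le B/n$.

*Step 1: the kernel.* Let $\tilde G$ be expression (4) with $X_i^{\rm c}$ in place of $\hat X_i^{\rm c}$, and fix $(s,u)$. For each subject, draw a grid pair $(S_i,U_i)$ with probabilities $c_{ll'}(s,u)$ and an index $m_i$ uniformly from $\{1,\dots,M_i\}$. All draws are independent of each other and of the data. With $T_i=t_{im_i}$,

$$\tilde G(s,u)=E\Big(\sum_iw_iZ_i\,\Big|\,\text{data}\Big),\qquad Z_i=X_i^{\rm c}(S_i,T_i)\,X_i^{\rm c}(U_i,T_i). \tag{15}$$

The $Z_i$ are independent, and $(S_i,U_i,T_i)$ is independent of $X_i$. Hence $E(Z_i)=E[C\{(S_i,T_i),(U_i,T_i)\}]$ and, by the Cauchy–Schwarz inequality, $E(Z_i^2)\le B$.

The time $T_i$ is within $Bn^{-1/2}$ of a time $V_i$ that is uniform on $\mathcal T$ and independent of $(S_i,U_i)$: in design (a) draw $V_i$ uniformly from cell $m_i$, and in design (b) take $V_i=T_i$. Replacing $T_i$ by $V_i$ turns $E(Z_i)$ into $E\{G(S_i,U_i)\}$. Assumptions 3 and 4 therefore give $|E(Z_i)-G(s,u)|\le Bn^{-1/2}$. By Jensen's inequality,

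$$E\{\tilde G(s,u)-G(s,u)\}^2\le E\Big\{\sum_iw_iZ_i-G(s,u)\Big\}^2\le B\sum_iw_i^2+\frac Bn=O(n^{-1}),$$

uniformly in $(s,u)$. Integration and Markov's inequality yield $\|\tilde G-G\|=O_p(n^{-1/2})$.

Centring at $\hat\mu$ changes each product from subject $i$ by at most $2rF_i+r^2$. Thus $\sup|\hat G-\tilde G|\le Br\bar F+r^2=O_p(\rho_n)$, and result (9) follows.

*Step 2: the eigencomponents.* Put $\varepsilon=\|\hat G-G\|$, which bounds the operator norm of $\hat G-G$. The Courant–Fischer formula states that, for a compact symmetric operator $A$ on an infinite dimensional Hilbert space,

$$\sup_{\dim H=j}\ \min_{g\in H,\,\|g\|=1}\langle Ag,g\rangle$$

is the $j$th largest positive eigenvalue, counted with multiplicity, or 0 if there is none. Hence $|\hat\tau_j-\tau_j|\le\varepsilon$, which gives result (10). In particular $\hat\tau_j>0$ with probability tending to 1, and we work on this event.

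Write $\hat\psi_j=\beta\psi_j+e$, with $e\perp\psi_j$ and $0\le\beta\le1$. All other eigenvalues of $G$ are at distance at least $\delta_j$ from $\tau_j$, so

$$\delta_j\|e\|\le\|(G-\tau_j)\hat\psi_j\|=\|(G-\hat G)\hat\psi_j+(\hat\tau_j-\tau_j)\hat\psi_j\|\le2\varepsilon.$$

Since $\|\hat\psi_j-\psi_j\|^2=2(1-\beta)\le2(1-\beta^2)=2\|e\|^2$, result (11) follows.

*Step 3: the scores.* At every observation time $t$,

$$|\hat\xi_{i,j}(t)-\xi_{i,j}(t)|=|\langle(\mu-\hat\mu)(\cdot,t),\hat\psi_j\rangle+\langle X_i^{\rm c}(\cdot,t),\hat\psi_j-\psi_j\rangle|\le r+F_i\|\hat\psi_j-\psi_j\|.$$

The left-hand side of equation (12) is thus at most $r+\bar F\|\hat\psi_j-\psi_j\|=O_p(\rho_n)$. ∎

*Remark 1.* The interpolation weights may be negative. Suppose that they are symmetric, sum to 1 and satisfy

$$\Lambda=\sum|c_{ll'}|\le B,\qquad\sum|c_{ll'}|(|s_l-s|+|s_{l'}-u|)\le Bn^{-1/2}.$$

Draw $(S_i,U_i)$ with probabilities $|c_{ll'}|/\Lambda$, and multiply $Z_i$ by $\Lambda$ times the sign of the weight drawn. This factor is bounded and has mean 1. Equation (15) remains true, and the bounds in step 1 change only by constants.

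*Remark 2.* Suppose that $\hat X_i^{\rm c}$ in equation (5) is replaced by its piecewise constant or linear interpolant $J\hat X_i^{\rm c}$ in $s$. Since $J$ does not increase suprema, the bound in step 3 gains only the term $\|JX_i^{\rm c}(\cdot,t)-X_i^{\rm c}(\cdot,t)\|$. Result (12) then holds for these numerical scores under the additional condition $E\sup_t\|JX^{\rm c}(\cdot,t)-X^{\rm c}(\cdot,t)\|=O(\rho_n)$.

### A.4. Proof of theorem 4

The $\chi_{jk}$ have mean 0 because $X^{\rm c}$ does. By equation (2), $\langle G_{\mathcal S}g_j,g_h\rangle=\sum_k{\rm cov}(\chi_{jk},\chi_{hk})$. Under condition (7) this is 0 for $j\ne h$ and $\sum_k{\rm var}(\chi_{jk})$ for $j=h$. So $G_{\mathcal S}$ is diagonal in the basis $\{g_j\}$, and the same argument applies to $G_{\mathcal T}$. This gives expansions (13) in $L^2$.

The pointwise statement is Mercer's theorem: a continuous, symmetric, non-negative definite kernel on the closure of a bounded open set is the uniform limit of its eigenexpansion, with continuous versions of the eigenfunctions for positive eigenvalues. ∎

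### A.5. Proof of theorem 5

By equation (2), the array $E(\chi_{jk}^2)$ has row sums $\tau_j$ and column sums $\vartheta_k$. Summing its omitted entries gives

$$Q=R_{\mathcal S}+R_{\mathcal T}-\sum_{j>P,\,k>K}E(\chi_{jk}^2).$$

Theorem 1, applied in each argument, gives $Q^*\ge\max(R_{\mathcal S},R_{\mathcal T})$. Subtraction proves both claims. ∎
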